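# Beyond the Scale Ratio: Coarse Graphs with Logarithmic Resolvent Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The resolvent of a graph with strongly connected clusters is known to be close to that of the graph in which these clusters are collapsed. Koke et al. (2023) bound the error by the ratio $r=\lambda_{\max}(\Delta_{\rm reg.})/\lambda_1(\Delta_{\rm high})$ of the two connectivity scales. We show that this ratio is a cost of collapsing and can largely be avoided. On the same super-nodes, we construct a graph with non-negative weights, together with averaging operators, whose resolvent error for all $z\le -s<0$ is at most
$$
\frac{7\,\xi^{\,r/(1+2r)}\log \xi}{\lambda_1(\Delta_{\rm high})},\qquad \xi=e+\frac{\lambda_{\max}(\Delta_{\rm reg.})}{s}.
$$
For $r\log\xi\le1$, the dependence on the regular scale thus drops from linear to logarithmic. The error also tends to zero when both scales grow at a fixed ratio, where collapsing fails. We prove that the bound is optimal among all such coarse descriptions, up to absolute constants in the prefactor and in the exponent.

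## 1 Introduction

The same object can often be described by graphs of very different resolution, and a graph neural network should treat such descriptions alike. For spectral architectures, this requires propagation on a fine graph to be reproduced by propagation on a coarse one.

Koke et al. (2023) call this property multi-scale consistency and base their ResolvNet architecture on it. Their main result (Theorem 3.3 there) compares the resolvent of a two-scale graph with that of its collapsed version. Resolvent convergence has since been extended to countable and directed graphs (Koke, 2026a) and to abstract operators without definiteness assumptions (Koke, 2026b). It has also been applied to heat kernels and Laplace-transform filters (Koke et al., 2026).

For undirected graphs, all these works sum the edge weights between clusters and interpolate by constants. We will see that the resulting error can be as large as the scale ratio, so no better analysis of this construction removes it. Spectral truncation and numerical homogenization (Målqvist & Peterseim, 2014; Owhadi, 2017) are more accurate. However, they use signed basis functions, and their reduced operators need not be graph Laplacians. We ask how accurate a coarse description can be if it has to remain a graph, with signals translated by averaging.

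**Contributions:** We construct a coarse graph for which the scale ratio enters the error only through an exponent (Theorem 3.2). We show that both this exponent and the accompanying logarithm are necessary (Theorem 3.4). We then transfer the estimate to resolvent filters and heat kernels (Theorem 4.1). The constants in these three theorems do not depend on the number, sizes or weights of the clusters.

## 2 Multi-Scale Graphs and Coarse Models

### 2.1 Multi-Scale Graphs

Let $G$ be a finite undirected graph with edge weights $W_{xy}\ge0$ and node weights $\mu_x>0$. Its Laplacian
$$(\Delta f)_x=\mu_x^{-1}\sum_yW_{xy}(f_x-f_y)$$
is self-adjoint for $\langle f,g\rangle=\sum_x\mu_xf_xg_x$. For $z<0$ we write $R_z(\Delta)=(\Delta-z)^{-1}$.

A splitting of the edges gives $\Delta=\Delta_{\rm high}+\Delta_{\rm reg.}$. Let $\lambda_1$ denote the smallest non-zero eigenvalue. We say that $G$ has **scales** $(b,\beta)$, where $0<b\le\beta$, if
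$$
\lambda_{\max}(\Delta_{\rm reg.})\le b,\qquad \lambda_1(\Delta_{\rm high})\ge\beta .
$$
We set $r=b/\beta$. This covers all multi-scale graphs in the sense of Koke et al. (2023).

The **clusters** are the connected components of the graph of high edges, singletons included. Each cluster $S$ becomes a super-node of weight $\underline\mu_S=\mu(S)$. The operator $J_0^\uparrow$ copies the value at a super-node to its cluster, and its adjoint $J_0^\downarrow$ takes cluster means. Thus $J_0^\downarrow J_0^\uparrow=I$, and $E=J_0^\uparrow J_0^\downarrow$ is the orthogonal projection onto $\ker\Delta_{\rm high}$.

The **collapsed graph** has summed edge weights and Laplacian $\underline\Delta_0=J_0^\downarrow\Delta J_0^\uparrow$. The theorem of Koke et al. (2023) reads
$$
\|R_z(\Delta)-J_0^\uparrow R_z(\underline\Delta_0)J_0^\downarrow\|=\mathcal O\!\left(\frac{\lambda_{\max}(\Delta_{\rm reg.})}{\lambda_1(\Delta_{\rm high})}\right).\tag{1}
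$$

### 2.2 Coarse Models

Two examples show what has to change if (1) is to be improved.

**Example I. Summed Weights:** Let $0<s\le b/2$ and $M=b/(2s)$. Consider the path with node weights $(M,1,1,M)$ and edge weights $(b/2,\beta/2,b/2)$, whose middle edge is high. It has scales $(b,\beta)$. For $h=(1,0,0,-1)$ we have
$$
R_{-s}(\Delta)h=\frac{(1,\vartheta,-\vartheta,-1)}{s(2-\vartheta)},\qquad \vartheta=\frac{b/2}{\beta+b/2+s}\ge\frac r4 .
$$
The collapsed graph returns $h/(2s)$. Its error is therefore at least $\vartheta/(4s)\ge (b/s)/(16\beta)$.

**Example II. Constant Interpolation:** On the same path, every signal in the range of $J_0^\uparrow$ has equal middle entries. Whatever coarse edge weights are chosen, the error is hence at least $\vartheta/(2s\sqrt M)\ge\sqrt{b/s}/(6\beta)$.

**Exact Definition:** We thus let both the weights and the interpolation vary. A matrix is *stochastic* if its entries are non-negative and its rows sum to one.

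**Definition 2.1.** A *coarse model* of $G$ consists of

- an undirected weighted graph $\underline G$, with Laplacian $\underline\Delta$, that has at most as many nodes as $G$ has clusters;
- a stochastic matrix $J^\uparrow$ from signals on $\underline G$ to signals on $G$, whose adjoint $J^\downarrow$ is also stochastic.

For $s>0$, its error is
$$
{\rm err}_s=\sup_{z\le-s}\|R_z(\Delta)-J^\uparrow R_z(\underline\Delta)J^\downarrow\|.
$$

The collapsed graph is a coarse model. Jensen's inequality gives $\|J^\uparrow\|\le1$ for every coarse model.

## 3 The Split Coarse Graph

### 3.1 Construction and Error Bound

Collapsing treats a random walker as if it forgot its position upon entering a cluster. We let it forget only after it has moved along high edges alone for a time $\tau$. Its remaining memory is then of size $e^{-\beta\tau}$. Such periods can be split off from the walk at rate $e^{-b\tau}/\tau$, and the coarse graph records the clusters in which they occur.

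This is an approximate form of the splitting technique for Markov chains (Nummelin, 1978; Athreya & Ney, 1978). We combine it with Kron reduction (Dörfler & Bullo, 2013) onto auxiliary nodes, attached as in the soft capacities of Bianchi & Gaudillière (2016). Related reductions of Markov chains onto subsets of their states appear in Avena et al. (2018) and Fornace & Lindsey (2025).

**Definition 3.1.** For $\tau>0$ set
$$
\kappa=\frac{e^{-b\tau}}\tau,\qquad L=\frac{I-e^{-\tau\Delta}}{\tau}-\kappa\,(I-e^{-\tau\Delta_{\rm high}}).
$$
The *split coarse graph* has the clusters as nodes, with weights $\underline\mu_S=\mu(S)$. Its edge weights (for $S\neq S'$) and translation operators are given by
$$
T=\kappa(L+\kappa)^{-1},\qquad \underline W_{SS'}=\kappa\langle\mathbf 1_S,T\mathbf 1_{S'}\rangle,\qquad J^\uparrow=TJ_0^\uparrow,\qquad J^\downarrow=J_0^\downarrow T.\tag{2}
$$

**Theorem 3.2.** Let $G$ have scales $(b,\beta)$, let $s>0$ and put $\xi=e+b/s$. The split coarse graph with $\tau=\log\xi/(\beta+2b)$ is a coarse model of $G$, and
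$$
{\rm err}_s\le\frac{7\,\xi^{\,r/(1+2r)}\log\xi}{\beta}.\tag{3}
$$

The proof is in Appendix A. The exponent in (3) is at most $1/3$, whereas Examples I and II give errors of order $\xi/\beta$ and $\sqrt\xi/\beta$. The following table compares the orders of magnitude for $s=1$ and $\beta\to\infty$.

| Regular scale | Collapsed graph (Example I) | Any weights with $J_0^\uparrow$ (Example II) | Theorem 3.2 (every graph) |
|---|---|---|---|
| $b=\sqrt\beta$ | $\gtrsim\beta^{-1/2}$ | $\gtrsim\beta^{-3/4}$ | $\lesssim\beta^{-1}\log\beta$ |
| $b=\beta/\log\beta$ | $\gtrsim1/\log\beta$ | $\gtrsim(\beta\log\beta)^{-1/2}$ | $\lesssim\beta^{-1}\log\beta$ |
| $b=\beta/8$ | $\gtrsim1$ | $\gtrsim\beta^{-1/2}$ | $\lesssim\beta^{-9/10}\log\beta$ |

With more information about the clusters, the splitting can be made exact. A single model then serves all $z<0$, as Appendix A also shows:

**Theorem 3.3.** Let $G$ have scales $(b,\beta)$.

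1. If $\mu(S)\le n\mu_x$ for all clusters $S$ and all $x\in S$, there is a coarse model with ${\rm err}_s\le4(2n)^r\log(2n)/\beta$ for all $s>0$.
2. If $G$ is unweighted and its clusters are cliques, there is a coarse model with ${\rm err}_s\le3/(2\beta)$ for all $s>0$. No bound on $\Delta_{\rm reg.}$ is needed here.

### 3.2 Optimality

Truncating the spectrum at the number of clusters gives an error of at most $1/\beta$. The additional factors in (3) are the price of non-negativity:

**Theorem 3.4.** Let $\mathcal E(b,\beta,s)$ be the supremum, over graphs with scales $(b,\beta)$, of the infimum of ${\rm err}_s$ over their coarse models. There is an absolute constant $c>0$ such that for all $0<b\le\beta$ and $0<s\le\beta$,
$$
c\,\frac{\xi^{\,r/220}\log\xi}{\beta}\ \le\ \mathcal E(b,\beta,s)\ \le\ 7\,\frac{\xi^{\,r}\log\xi}{\beta}.
$$

In particular, $\mathcal E$ has exact order $\log\xi/\beta$ whenever $r\log\xi\le1$. The proof, in Appendix B, allows arbitrary coarse node weights and assumes no relation between coarse nodes and clusters.

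## 4 Consistency Guarantees for Filters

Theorem 3.2 carries over from resolvents to smooth functions of them (see Appendix C):

**Theorem 4.1.** In the setting of Theorem 3.2, let $\varepsilon$ be the right-hand side of (3). Let $\phi(u)=u\psi(u)$ with $\psi\in C^2[0,1]$. With an absolute constant $C$, we have for all $z\le-s$
$$
\big\|\phi\big(|z|R_z(\Delta)\big)-J^\uparrow\phi\big(|z|R_z(\underline\Delta)\big)J^\downarrow\big\|\le C\|\psi\|_{C^2}\,|z|\,\varepsilon .
$$

**Resolvent filters:** Polynomial $\psi$ gives the Type-I filters of ResolvNet. Each of them can thus be evaluated on the coarse graph with error $\mathcal O(\varepsilon)$. This guarantee concerns the filters only, since our $J^\uparrow$ need not commute with ReLU.

**Heat kernels:** Taking $\phi(u)=e^{1-1/u}$ and $z=-1/t$ gives
$$
\|e^{-t\Delta}-J^\uparrow e^{-t\underline\Delta}J^\downarrow\|\le C\varepsilon/t\qquad(0<t\le1/s).
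$$

## 5 Conclusion

A multi-scale graph has a coarse description on the usual super-nodes whose worst-case error is far smaller than that of the collapsed graph. The best possible error is of order $\xi^{\Theta(r)}\log\xi/\lambda_1(\Delta_{\rm high})$, and an explicit construction attains this form. We have not determined the constant in the exponent, and we have not treated directed graphs.

## References

- G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.
- K. B. Athreya, P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. AMS*, 1978.
- L. Avena, F. Castell, A. Gaudillière, C. Mélot. Random forests and networks analysis. *J. Stat. Phys.*, 2018.
- A. Bianchi, A. Gaudillière. Metastable states, quasi-stationary distributions and soft measures. *Stoch. Proc. Appl.*, 2016.
- F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 2013.
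- M. Fornace, M. Lindsey. An approximation theory for Markov chain compression. Preprint, 2025.
- U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.
- C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026a.
- C. Koke. Large coupling convergence beyond definiteness. arXiv:2601.18055, 2026b.
- C. Koke, A. Saroha, Y. Shen, M. Eisenberger, D. Cremers. ResolvNet: A graph convolutional network with multi-scale consistency. arXiv:2310.00431, 2023.
- C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, D. Cremers. Graph neural networks are not continuous across graph resolutions. *ICML*, 2026.
- A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
- A. Målqvist, D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 2014.
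- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
- H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, 2017.

## A Proof of Theorems 3.2 and 3.3

Write $A=\Delta_{\rm high}$, $B=\Delta_{\rm reg.}$ and $\sigma=-z>0$. The symbol $\preceq$ denotes the order of quadratic forms. We use that
$$
0\preceq P^{-1}-(P+D)^{-1}\preceq P^{-1}DP^{-1}\qquad(P\succ0,\ D\succeq0).\tag{4}
$$
This follows from $1-(1+x)^{-1}\le x$, applied to $P^{-1/2}DP^{-1/2}$.

A self-adjoint matrix $L$ is a graph Laplacian exactly if $L\mathbf 1=0$ and its off-diagonal entries are non-positive. In this case $e^{-tL}$ and $\sigma(L+\sigma)^{-1}$ are stochastic.

We first treat graphs that contain a complete graph on each cluster.

**Lemma A.1.** Let $L$ be any Laplacian on the weighted node set of $G$, and let $\kappa>0$. Then (2) defines a coarse model, and for all $z<0$
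$$
\|R_z\big(L+\kappa(I-E)\big)-J^\uparrow R_z(\underline\Delta)J^\downarrow\|\le\frac{3}{2\kappa}.
$$
Moreover,
$$
0\preceq I-J^\downarrow J^\uparrow\preceq\frac2\kappa\,\underline\Delta.\tag{5}
$$

*Proof.* The matrix $T$ is stochastic and self-adjoint. Hence $\underline W$ is symmetric and non-negative, $J^\uparrow$ and $J^\downarrow$ are stochastic and mutually adjoint, and
$$\underline\Delta=\kappa J_0^\downarrow(I-T)J_0^\uparrow.$$
Now (5) follows from $0\preceq I-T^2\preceq2(I-T)$.

The remaining estimate uses only these formulas and $L\succeq0$. By continuity we may replace $L$ by $L+\epsilon I$, so that $L\succ0$ and $\underline\Delta\succ0$. Put
$$X=(L+\kappa-\kappa J_0^\uparrow J_0^\downarrow)^{-1},\qquad Y=J^\uparrow\underline\Delta^{-1}J^\downarrow.$$
Woodbury's identity gives $X=T/\kappa+Y$. Set $X_\sigma=X(I+\sigma X)^{-1}$, which equals $R_z(L+\kappa(I-E))$, and $Y_\sigma=Y(I+\sigma Y)^{-1}$. Then
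$$
\|X_\sigma-Y_\sigma\|=\|(I+\sigma X)^{-1}(X-Y)(I+\sigma Y)^{-1}\|\le1/\kappa .
$$
Furthermore $Y_\sigma=J^\uparrow ZJ^\downarrow$ with $Z=(\underline\Delta+\sigma J^\downarrow J^\uparrow)^{-1}$. By (4) and (5),
$$
0\preceq Y_\sigma-J^\uparrow R_z(\underline\Delta)J^\downarrow\preceq\frac{2\sigma}\kappa J^\uparrow Z\underline\Delta ZJ^\downarrow=\frac{2\sigma}{\kappa}\,(Y_\sigma-\sigma Y_\sigma^2)\preceq\frac1{2\kappa}I.
$$
Adding the two bounds proves the lemma. ∎

Next we smooth the Laplacian, which brings such complete graphs within reach.

**Lemma A.2.** Let $H=(I-e^{-\tau\Delta})/\tau$. For all $z<0$:

1. $\|R_z(H)-R_z(\Delta)\|\le\tau$.
2. $e^{-\tau\Delta}\ge e^{-b\tau}e^{-\tau A}$ entrywise.
3. $\|(I-E)R_z(\Delta)\|\le\beta^{-1}\big(1+\tfrac12\sqrt{b/\sigma}\big)$.

*Proof.* (1) Both operators have the same kernel. An eigenvalue $\zeta>0$ of $\Delta$ becomes the eigenvalue $h=(1-e^{-\tau\zeta})/\tau$ of $H$, and $\zeta/(1+\tau\zeta)\le h\le\zeta$. Hence
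$$0\le(h+\sigma)^{-1}-(\zeta+\sigma)^{-1}\le h^{-1}-\zeta^{-1}\le\tau.$$

(2) The diagonal entries of $B$ are at most $\|B\|\le b$, so $bI-B$ has non-negative entries. The integrand in Duhamel's formula
$$
e^{-\tau\Delta}=e^{-\tau(A+b)}+\int_0^\tau e^{-(\tau-t)\Delta}(bI-B)e^{-t(A+b)}\,dt
$$
is therefore entrywise non-negative.

(3) Write $R=R_z(\Delta)$. Since $B^2\preceq bB\preceq b\Delta$, we have $\|BR\|^2\le b\|R\Delta R\|\le b/(4\sigma)$. Thus
$$\beta\|(I-E)R\|\le\|AR\|\le\|\Delta R\|+\|BR\|\le1+\tfrac12\sqrt{b/\sigma}.\qquad∎$$

*Proof of Theorem 3.2.* The operator $L$ of Definition 3.1 is self-adjoint and annihilates constants. Its off-diagonal entries are non-positive by Lemma A.2(2). So Lemma A.1 applies to
$$
\widetilde H:=L+\kappa(I-E)=H+\kappa(e^{-\tau A}-E).
$$
We have $0\preceq e^{-\tau A}-E\preceq e^{-\beta\tau}(I-E)$. By (4),
$$
\|R_z(H)-R_z(\widetilde H)\|\le\kappa e^{-\beta\tau}\|(I-E)R_z(H)\|^2 .
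$$
We bound the right-hand side by parts (1) and (3) of Lemma A.2. Passing from $\Delta$ to $H$, then to $\widetilde H$ and then to $\underline\Delta$ gives
$$
{\rm err}_s\le\tau+\frac32\tau e^{b\tau}+\frac{e^{-(\beta+b)\tau}}{\tau}\left(\tau+\frac{1+\frac12\sqrt{b/s}}{\beta}\right)^2 .
$$
Let $\theta=r/(1+2r)$ and $\ell=\log\xi\ge1$. Our choice of $\tau$ yields
$$e^{b\tau}=\xi^\theta,\qquad e^{-(\beta+b)\tau}=\xi^{\theta-1},\qquad \frac1{3\beta}\le\tau\le\frac\ell\beta.$$
By Cauchy–Schwarz, $(1+\frac12\sqrt{b/s})^2\le(\frac1e+\frac14)\xi$. Using $(u+v)^2\le2u^2+2v^2$, we obtain
$$
{\rm err}_s\le\frac{\xi^\theta}{\beta}\left(\frac52\ell+\frac2e\ell+\frac6e+\frac32\right)\le\frac{7\xi^\theta\ell}{\beta}.\qquad∎
$$

*Proof of Theorem 3.3.* (1) Take $\tau=\log(2n)/\beta$. For $x,y$ in a cluster $S$ we have $E_{xy}=\mu_y/\mu(S)$ and
$$|(e^{-\tau A}-E)_{xy}|\le e^{-\beta\tau}\sqrt{\mu_y/\mu_x}\le\tfrac12E_{xy}.$$
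Put $\kappa=e^{-b\tau}/(2\tau)$. By Lemma A.2(2), $L=H-\kappa(I-E)$ is a Laplacian. Lemmas A.1 and A.2(1) bound the error by $\tau+3\tau e^{b\tau}\le4\tau(2n)^r$.

(2) Every cluster with more than one node has at least $\beta$ nodes. So $L=\Delta-\beta(I-E)$ is a Laplacian, and we apply Lemma A.1 with $\kappa=\beta$. ∎

## B Proof of Theorem 3.4

The upper bound follows from Theorem 3.2. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

We use the following result of Lubotzky et al. (1988). For every large prime $q\equiv1\pmod4$ there is a $6$-regular graph $\Gamma$ on $n\in\{q(q^2-1),\,q(q^2-1)/2\}$ nodes whose second largest adjacency eigenvalue is at most $2\sqrt5$. Its girth tends to infinity with $q$.

We give $\Gamma$ unit node weights and edge weights $\beta$. Its spectral gap then exceeds $\beta$, its random walk moves at rate $6\beta$, and a ball of radius $\rho$ has at most $7^\rho$ nodes.

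### B.1 Heavy Pendant Nodes

Let $G_\circ$ be a graph with $N$ nodes of unit weight, $k_\circ$ clusters and Laplacian $\Delta_\circ$. Fix $\lambda>0$ and $M\ge2$. Form $G$ by joining each node $p$ to a new node $p^*$ of weight $M$ through a regular edge of weight $2\lambda$. Then $G$ has $N+k_\circ$ clusters. Put
$$
s_\circ=2\lambda/M\le\lambda,\qquad\lambda'=\lambda+s_\circ,\qquad K=\lambda(\Delta_\circ+\lambda')^{-1}.
$$
The Laplacian of the new edges has norm $2\lambda+s_\circ\le3\lambda$.

The next lemma says that an accurate coarse model approximates $K$ by a non-negative matrix, most of whose mass lies in only $k_\circ$ product terms.

**Lemma B.1.** There are absolute constants $C_0\geq 1$ and $\delta_0>0$, with $C_0\delta_0\le1/8$, such that the following holds. Suppose a coarse model of $G$ has $\delta:=\lambda\,{\rm err}_{s_\circ}\le\delta_0$. Then there are sub-probability vectors $\omega_i$ on $G_\circ$, indexed by the coarse nodes, such that $Q_{pq}=\sum_iJ^\uparrow_{pi}\,\omega_i(q)$ satisfies
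$$
\|Q-K\|\le2\delta/\sqrt M.\tag{6}
$$
Moreover, there is a set $I_0$ containing all but at most $k_\circ$ coarse nodes with
$$
\sum_{i\in I_0}\sum_{p\in G_\circ}J^\uparrow_{pi}\le C_0\delta N.\tag{7}
$$

*Proof.* We proceed in three steps.

*The matrix $Q$.* Write signals on $G$ as pairs of values on the old and the new nodes. The equation $(\Delta+s_\circ)(f,g)=(0,s_\circ h)$ gives $g=(f+h)/2$ and $f=Kh$. So $K$ is the $(p,q^*)$ block of $s_\circ R_{-s_\circ}(\Delta)$.

Let $\omega_i(q)$ be the $(i,q^*)$ entry of the stochastic matrix $s_\circ R_{-s_\circ}(\underline\Delta)J^\downarrow$. Then $Q$ is the corresponding block for the coarse model. Since $\|(0,h)\|=\sqrt M\|h\|$, we get $\|Q-K\|\le s_\circ\sqrt M\,\delta/\lambda$, which is (6).

*The set $I_0$.* The unit vector $f=\mathbf 1_{q^*}/\sqrt M$ has $\langle f,\Delta f\rangle=s_\circ$. Jensen's inequality gives, for small $\delta_0$,
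$$
\sum_iJ^\uparrow_{q^*i}J^\downarrow_{iq^*}=\|J^\downarrow f\|^2\ge2\lambda\langle f,J^\uparrow R_{-2\lambda}(\underline\Delta)J^\downarrow f\rangle\ge\frac{2\lambda}{2\lambda+s_\circ}-2\delta>\frac12 .
$$
Hence some coarse node $i(q)$ has $J^\downarrow_{i(q)q^*}>1/2$. These $N$ nodes are distinct because $J^\downarrow$ is stochastic. Let $I_0$ be the set they form.

*The mass of $I_0$.* The space $V={\rm span}\{\mathbf 1,\mathbf 1_{G_\circ}\}$ is invariant under $\Delta$, and $\|\Delta|_V\|\le3\lambda$. Let $F=J^\downarrow|_V$ and $\mathcal R(\sigma)=F^*R_{-\sigma}(\underline\Delta)F$. For $\sigma\in[\lambda,2\lambda]$, this operator is within $\delta/\lambda$ of $(\Delta|_V+\sigma)^{-1}$. For small $\delta_0$ it is therefore invertible, $F$ is injective, and
$$\|\mathcal R(\sigma)^{-1}-(\Delta|_V+\sigma)\|\le C\lambda\delta.$$
Since $F(F^*F)^{-1}F^*\preceq I$,
$$
\frac{d}{d\sigma}\mathcal R^{-1}=\mathcal R^{-1}F^*R_{-\sigma}(\underline\Delta)^2F\,\mathcal R^{-1}\succeq(F^*F)^{-1}.
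$$
Integrating over $[\lambda,2\lambda]$ gives $(F^*F)^{-1}\preceq(1+C\delta)I$. Thus $u=J^\downarrow\mathbf 1_{G_\circ}$ satisfies $\|u\|^2\ge(1-C\delta)N$.

Put $a_i=\sum_{p\in G_\circ}J^\uparrow_{pi}=\underline\mu_iu_i$. Then $\sum_ia_i=N$ and $\sum_ia_iu_i=\|u\|^2$, so $\sum_ia_i(1-u_i)\le C\delta N$. We have $u_i\le1$ for all $i$ and $u_i<1/2$ on $I_0$. This proves (7). ∎

### B.2 Necessity of the Logarithm

**Lemma B.2.** For $s\le\beta$ we have $\mathcal E\ge c\min\{\log\xi/\beta,\ 1/b\}$.

*Proof.* Consider two nodes joined by a high edge, with spectral gap $\beta$. Every coarse model has rank one, so
$$
\mathcal E\ge1/(\beta+s)\ge1/(2\beta).\tag{8}
$$
We may thus assume that $\xi$ exceeds a large absolute constant. By the prime number theorem in arithmetic progressions, we can choose $\Gamma$ with $\sqrt\xi\le n\le2b/(3s)$.

Use the construction of Section B.1 with the single cluster $G_\circ=\Gamma$, with $\lambda=b/3$ and with $M=n$. Then $G$ has scales $(b,\beta)$ and $s_\circ\ge s$. Consider any coarse model. If $\delta>\delta_0$, then ${\rm err}_s\ge3\delta_0/b$. Assume now that $\delta\le\delta_0$.

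By (7), exactly one coarse node $j$ lies outside $I_0$, and
$$\frac1n\sum_p\|Q_{p\cdot}-\omega_j\|_1\le2C_0\delta.$$
By (6), $\|Q_{p\cdot}-K_{p\cdot}\|_1\le2\delta$ for every $p$. Writing $\bar K$ for the average row of $K$, we conclude that
$$
\frac1n\sum_p\|K_{p\cdot}-\bar K\|_1\le C\delta.\tag{9}
$$

We now bound the left-hand side from below. Let $U$ be the ball of radius $\rho=\lfloor\log n/(2\log7)\rfloor$ around $p$, so that $|U|\le\sqrt n$. Put
$$d(t)=(e^{-t\Delta_\circ}\mathbf 1_U)_p-|U|/n.$$
Up to time $t_0=\rho/(24\beta)$ the walk makes $\rho/4$ moves on average. By Markov's inequality, $d(t)\ge1/2$ for $t\le t_0$. For all $t$, non-negativity and the spectral gap give
$$d(t)\ge-\min\{n^{-1/2},\,n^{1/4}e^{-\beta t}\}\ge-e^{-\beta t/2}.$$
Since $\lambda'\le b$,
$$
\|K_{p\cdot}-\bar K\|_1\ge\lambda\int_0^\infty e^{-\lambda't}d(t)\,dt\ge\lambda\left(\tfrac14\min\{t_0,1/b\}-2/\beta\right).
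$$
Here $t_0\ge c\log\xi/\beta$. Together with (9), both cases give $\mathcal E\ge c\min\{\log\xi/\beta,1/b\}-C/\beta$. The last term is absorbed by (8). ∎

### B.3 Necessity of the Exponent

**Lemma B.3.** There is an absolute constant $y_0\ge49$ such that $\mathcal E\ge\delta_0\,y/b$ whenever $y:=\xi^{r/110}\ge y_0$.

We use a lamplighter graph, on which the walker leaves a trail. We show that $Q$ must put most of its mass on pairs of nodes that differ by a short unbroken trail, and that few product terms cannot do so. Trails are detected by positive semi-definite kernels, a device in the spirit of Haagerup (1979) and Arzhantseva et al. (2012).

*Proof.* Fix
$$
\rho=\Big\lceil\frac{26\log y}{r}\Big\rceil,\qquad \eta=\frac{1}{y^27^\rho},\qquad m=\Big\lceil\frac{y^2}\eta\Big\rceil,\qquad M=\frac{y^2}{\eta^2},\qquad\lambda=\frac by .
$$
We will let the size $n$ and the girth $g$ of $\Gamma$ tend to infinity with these parameters fixed. All $o(1)$ terms refer to this limit and are uniform in the coarse model.

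*Step 1: The graph.* The nodes of $G_\circ$ are the pairs $p=(v,x)$ with $v\in\{1,\dots,m\}^\Gamma$ and $x\in\Gamma$. The high edges make each set $\{v\}\times\Gamma$ a copy of $\Gamma$, so that $k_\circ=N/n$. A regular edge of weight $b/(2m)$ joins $(v,x)$ and $(v',x)$ whenever $v$ and $v'$ differ exactly at $x$. These edges form disjoint $m$-cliques, and their Laplacian has norm $b/2$.

Attach pendant nodes as in Section B.1. Since $3\lambda\le b/2$, the resulting graph has scales $(b,\beta)$. Moreover,
$$yM=y^749^\rho\le49\,y^{7+102/r}\le y^{110/r}=\xi\le2b/s,$$
so that $s_\circ=2b/(yM)\ge s$. It therefore suffices to show that, for large $n$, no coarse model has $\delta\le\delta_0$. Suppose that one does.

Define measures on pairs $(p,q)=((v,x),(v',x'))$ by
$$
\mathbb P=\frac{\lambda'}{\lambda N}K,\qquad\mathbb Q=\frac{\lambda'}{\lambda N}Q .
$$
Under the probability measure $\mathbb P$, the node $p$ is uniform and $q$ is the state of the walk from $p$ after an exponential time of rate $\lambda'$. This walk moves on $\Gamma$ at rate $6\beta$. At rate $b/2$ it resamples the letter at its current site uniformly.

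Call a positive semi-definite $N\times N$ matrix with unit diagonal a *test kernel*. Its trace norm is $N$. By (6), every test kernel $\Phi$ satisfies
$$
|\mathbb Q(\Phi)-\mathbb P(\Phi)|\le4\delta/\sqrt M\le\eta/y .\tag{10}
$$

*Step 2: Test kernels.* Encode $(v,x)$ as the word $u\mapsto(v_u,\mathbf 1[u=x])$ on $\Gamma$. Let $D\subseteq\Gamma$ be the set of sites at which the words of $p$ and $q$ differ. Let $F$ be the subgraph of $\Gamma$ consisting of

- the nodes within distance $\rho$ of $D$, whose number we call $\psi_0$;
- the edges with an endpoint within distance $\rho-1$ of $D$, whose number we call $\psi_1$.

Both $\psi_0$ and $\psi_1$ are sums of indicators $\mathbf 1[D\cap U\ne\emptyset]$ with fixed sets $U$. The condition $D\cap U=\emptyset$ is an equivalence relation between $p$ and $q$. Hence
$$e^{-\eta\mathbf 1[D\cap U\neq\emptyset]}=e^{-\eta}+(1-e^{-\eta})\mathbf 1[D\cap U=\emptyset]$$
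is a test kernel. By Schur's product theorem, so are $e^{-\eta\psi_0}$ and $e^{-\eta\psi_1}$. The kernels $1$, $\mathbf 1[p=q]$ and $\mathbf 1[x=x']$ are test kernels as well. Set
$$
\Psi=e^{-\eta\psi_1}-e^\eta e^{-\eta\psi_0}+(e^\eta-1)\mathbf 1[p=q].
$$
The absolute values of the three coefficients sum to at most $6$. We have $\Psi\le1$ everywhere, and there are three cases.

- If $p=q$, then $\Psi=0$.
- If $p\ne q$ and $\psi_0<g$, then $F$ is a forest with $\chi=\psi_0-\psi_1\ge1$ components, and
$$0\le\Psi=e^{-\eta\psi_1}(1-e^{-\eta(\chi-1)})\le\eta(\chi-1).$$
- If $\psi_0\ge g$, then $\psi_1\ge g/2$, because $F$ has no isolated nodes. So $|\Psi|=o(1)$.

*Step 3: The true walk.* The expected number of resamplings is $b/(2\lambda')\le y/2$. Thus $|D|$ has mean at most $y/2+2\le y$, and
$$
\mathbb P(1-e^{-\eta\psi_0})\le\eta\,y\,7^\rho=1/y.\tag{11}
$$
The position performs the random walk on $\Gamma$. Taking the normalized trace of its resolvent gives
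$$
\mathbb P(x=x')\le1/n+\lambda'/\beta\le2/y+o(1).\tag{12}
$$

The probability that some resampling draws the initial letter of its site is at most $y/(2m)\le\eta/y$. Outside this event, $D$ consists of the resampled sites, together with $x$ and $x'$ if $x\ne x'$. List these sites in time order, with repetitions. Two consecutive sites lie in the same component of $F$, unless the walk makes at least $\rho$ moves between them. So the number of components exceeds one by at most the number of such long runs.

After the start, and after each resampling, the next $\rho$ events are all moves with probability at most
$$(1+r/12)^{-\rho}\le e^{-r\rho/13}\le y^{-2}.$$
The expected number of long runs is therefore at most $(1+y/2)y^{-2}\le1/y$. By Step 2,
$$
\mathbb P(\Psi)\le2\eta/y+o(1).\tag{13}
$$

*Step 4: Transfer to the coarse model.* Call $(p,q)$ *good* if $x\ne x'$, $\psi_0\le1/\eta$ and $F$ is connected. We may assume $g>1/\eta$. Combining (10) with (11) and (12) gives
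$$
\mathbb Q(\psi_0>1/\eta)\le2\,\mathbb Q(1-e^{-\eta\psi_0})\le6/y,\qquad\mathbb Q(x=x')\le3/y+o(1).
$$
By (10) and (13), $\mathbb Q(\Psi)\le8\eta/y+o(1)$. We have $\Psi\ge-o(1)$ everywhere, and $\Psi\ge\eta/6$ whenever $\psi_0\le1/\eta$ and $\chi\ge2$. Since $\mathbb Q$ is non-negative with mass at most $2$, the latter event has measure at most $48/y+o(1)$. Finally, $\mathbb Q(1)\ge1-1/y$ by (10). Altogether,
$$
\mathbb Q({\rm good})\ge1-58/y-o(1).\tag{14}
$$

*Step 5: Counting.* For a good pair we have $x'\in D$, so $D$ lies within distance $1/\eta$ of $x'$. Each $q$ thus has at most $Z=(2m)^{7^{1/\eta}}$ good partners $p$, and $Z$ does not depend on $n$. For every coarse node $i$,
$$\sum_{(p,q)\ {\rm good}}J^\uparrow_{pi}\,\omega_i(q)\le\min\Big\{Z,\ \sum_{p\in G_\circ}J^\uparrow_{pi}\Big\}.$$
We use the first bound for the at most $N/n$ nodes outside $I_0$, and (7) for those in $I_0$. This gives
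$$
\mathbb Q({\rm good})\le2(Z/n+C_0\delta_0)\le1/4+o(1).
$$
With $y_0=116$ and $n$ large, this contradicts (14). ∎

*Proof of Theorem 3.4.* If $\xi^{r/110}\ge y_0$, the lower bound follows from Lemma B.3 and the inequality $\xi^{r/220}\ge r\log\xi/220$. Otherwise $r\log\xi$ and $\xi^{r/220}$ are bounded by absolute constants. Then $1/b\ge c\log\xi/\beta$, and Lemma B.2 gives the claim. ∎

## C Proof of Theorem 4.1

Let $P,P'$ be self-adjoint with spectra in $[0,1]$, and let $f\in C^2[0,1]$. Then
$$
\|f(P)-f(P')\|\le C\|f\|_{C^2}\|P-P'\|.\tag{15}
$$
To see this standard fact, extend $f$ to a compactly supported $C^2$ function of comparable norm. Cauchy–Schwarz and Plancherel give $\int|t\hat f(t)|\,dt\le C\|f\|_{C^2}$. Now use Fourier inversion and $\|e^{itP}-e^{itP'}\|\le|t|\,\|P-P'\|$.

Put $P=|z|R_z(\Delta)$, $\underline P=|z|R_z(\underline\Delta)$ and $F=J^\uparrow\underline P^{1/2}$, so that $\|F\|\le1$. Theorem 3.2 gives $\|P-FF^*\|\le|z|\varepsilon$. By (5) and $1/\kappa=\tau e^{b\tau}\le\varepsilon/7$,
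$$
\|\underline P-F^*F\|=\|\underline P^{1/2}(I-J^\downarrow J^\uparrow)\underline P^{1/2}\|\le2|z|/\kappa\le|z|\varepsilon .
$$
We have $\phi(FF^*)=F\psi(F^*F)F^*$ and $J^\uparrow\phi(\underline P)J^\downarrow=F\psi(\underline P)F^*$. Therefore
$$
\phi(P)-J^\uparrow\phi(\underline P)J^\downarrow=\big[\phi(P)-\phi(FF^*)\big]+F\big[\psi(F^*F)-\psi(\underline P)\big]F^* .
$$
Applying (15) to both brackets proves the theorem. ∎
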